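# Alternating Fixpoints Exist for All Finite Affirmative Super Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The well-founded semantics rests on the fact that every normal logic program has an alternating fixpoint: two nested interpretations, each the least model of the reduct by the other. For disjunctive programs, with "minimal" in place of "least", this fails. We show that it becomes true again once unions of minimal models are admitted. The theorem holds for all finite propositional super logic programs without headless rules, and its proof uses Brouwer's fixed point theorem.

On this class, the resulting *alternating models* define a semantics that is consistent, relevant, and strictly stronger than the static semantics. For normal programs they are exactly the partial stable models. Query answering is $\Pi^p_2$-complete, as it already is without negation. For head-cycle-free programs, finding an alternating model is PPAD-complete, and so is as hard as finding a Brouwer fixed point.

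## 1. Introduction

For a normal program $P$ and a set $U$ of atoms, let $\Gamma(U)$ be the least model of the Gelfond–Lifschitz reduct $P^U$. Since $\Gamma$ reverses inclusions, there are sets $L\subseteq H$ with
$$L=\Gamma(H),\qquad H=\Gamma(L).$$
These alternating fixpoints are the partial stable models of $P$, and the least informative one is the well-founded model [Przymusinski 1990; Van Gelder 1993]. They always exist, they are small, and they include the stable models.

A reduct of a disjunctive program can have many minimal models. If we ask that $L$ be a minimal model of $P^H$ and $H$ a minimal model of $P^L$, there may be no solution. Proposals for disjunctive programs have therefore mostly taken one of two routes.

1. Keep a single three-valued model, and accept that some programs have none [Przymusinski 1991; Cabalar et al. 2007].
2. Secure consistency by iterating an operator on sets of formulae or sets of interpretations [Przymusinski 1995; Brass and Dix 1999; Wang and Zhou 2005; Alcântara et al. 2005].

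No proposal has been generally accepted; see the comparison by Knorr and Hitzler [2006].

The static semantics of super logic programs, studied by Brass, Dix and Przymusinski [2004] (cited below as [BDP]), takes the second route. It is consistent on programs without headless rules, and it respects logical equivalence. Its models are described by a Kripke structure that can be exponentially large. For a program with $n$ default atoms, the algorithm of [BDP] starts from all $2^n$ valuations of them.

In that structure, default negation is evaluated against a *set* of minimal models. We show that this feature is enough to restore the alternating fixpoint. For disjunctive programs our main theorem says the following.

> For every finite disjunctive program $P$ without headless rules there are sets $L\subseteq H$ such that $L$ is a union of one or more minimal models of $P^H$, and $H$ is a union of one or more minimal models of $P^L$.

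We call the two families of minimal models an *alternating model*. For finite super programs without headless rules, reasoning over all alternating models has these properties.

1. It is consistent and relevant. Every alternating model of a lower part of a program extends to the whole program.
2. It gives the well-founded semantics on normal programs and the minimal model semantics on positive ones. It is sound for the disjunctive stable semantics.
3. It respects logical equivalence, unfolding, and positive and negative reduction.
4. It is strictly stronger than the static semantics, and is obtained from it by adding three axiom schemata.
5. Query answering is $\Pi^p_2$-complete, and the models needed for it can be generated by an answer set solver.

We know of no earlier semantics that is consistent on this class, contains the static semantics, and has been shown to lie in the polynomial hierarchy.

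The existence proof is topological, and there is a computational reason for this. Finding $L$ and $H$ is PPAD-hard even if the only disjunctions are facts $p\lor q$. Unless all of PPAD is solvable in polynomial time, no polynomial iteration like Van Gelder's can find them.

Section 2 defines alternating models and gives their basic properties. Section 3 contains the existence and splitting theorems. Section 4 gives the axiomatic characterization and treats arbitrary knowledge bases. Section 5 is about computation, Section 6 discusses related work, and Section 7 concludes. The proofs of the theorems are in the appendices.

## 2. Super Programs and Their Alternating Models

### 2.1 Syntax

Let $At$ be a finite set of objective atoms. An *interpretation* is a subset of $At$. By [BDP, Proposition 2.5], a super logic program can be written as a set of rules
$$p_1\lor\dots\lor p_k\leftarrow q_1\land\dots\land q_m\land \mathit{not}\,C_1\land\dots\land \mathit{not}\,C_l ,$$
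where the $p_i$ and $q_i$ are atoms and the $C_i$ are conjunctions of atoms. It is *affirmative* if $k\ge1$ in every rule.

**Unless stated otherwise, "program" means a finite affirmative super program.**

A program is *disjunctive* if every $C_i$ is an atom, and *normal* if in addition $k=1$ in every rule. It is *positive* if it contains no default negation. A conjunction $C$ is *critical* for $P$ if $\mathit{not}\,C$ occurs in $P$. A *query* is a propositional combination of objective atoms and default atoms $\mathit{not}\,C$.

### 2.2 Static Semantics

We recall the definitions from [BDP, Section 2]. A *knowledge base* is a theory in the propositional language extended by the operator $\mathit{not}$, which may be nested and applied to any formula. The formulae $\mathit{not}\,F$ are treated as additional atoms. A knowledge base is *affirmative* if each of its clauses has an objective atom in the head.

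The closure $Cn_{not}(T)$ is taken under propositional consequence and the following axioms and rule:

- (CA) $\mathit{not}\,\mathit{false}$ and $\lnot\mathit{not}\,\mathit{true}$;
- (DA) $\mathit{not}(F\lor G)\leftrightarrow \mathit{not}\,F\land\mathit{not}\,G$;
- (IR) from $F\leftrightarrow G$ infer $\mathit{not}\,F\leftrightarrow\mathit{not}\,G$.

A model of $T$ is *minimal* if no model of $T$ has the same default atoms and a proper subset of its objective atoms. We write $\models_{\min}$ for truth in all minimal models. Put $T^0=T$ and
$$T^{\alpha+1}=Cn_{not}\bigl(T\cup\{\mathit{not}\,F: T^\alpha\models_{\min}\lnot F\}\bigr),$$
taking unions at limit ordinals. This sequence increases, and its limit $\overline T$ is the *static completion* of $T$ [BDP, Proposition 2.10].

In a Kripke structure, $\mathit{not}\,F$ holds at a world iff $F$ is false at every world it sees. A structure is *serial* if every world sees some world. We call it *static for $T$* if it is serial, every world satisfies $T$, and every seen world is a minimal model of $T$. All worlds of such a structure satisfy $\overline T$ (Lemma B.1).

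### 2.3 Alternating Models

Let $U$ be a set of conjunctions. The *reduct* $P^U$ is obtained by deleting the rules that contain some $\mathit{not}\,C$ with $C\in U$, and then deleting all remaining default atoms. Thus $U\subseteq U'$ implies $P^{U'}\subseteq P^U$. We write $MM(R)$ for the set of minimal models of a positive program $R$.

For a non-empty family $\mathcal O$ of interpretations, let $[\mathcal O]$ be the set of conjunctions that are true in at least one member of $\mathcal O$. Put $P^{\mathcal O}=P^{[\mathcal O]}$. Let $N_{\mathcal O}$ be the valuation that makes $\mathit{not}\,C$ true iff $C\notin[\mathcal O]$. This is the valuation "given by" $\mathcal O$ in [BDP, Definition 4.2].

**Definition 2.1 (Alternating Model).** An *alternating model* of $P$ is a pair $(\mathcal L,\mathcal H)$ of non-empty families of interpretations such that

- (A1) $\mathcal L\subseteq MM(P^{\mathcal H})$;
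- (A2) $\mathcal H\subseteq MM(P^{\mathcal L})$;
- (A3) every member of $\mathcal L$ is contained in a member of $\mathcal H$.

We call $\mathcal L$ and $\mathcal H$ its *components*.

Since $At$ is finite, (A3) is equivalent to $[\mathcal L]\subseteq[\mathcal H]$. Default negation thus becomes three-valued: $\mathit{not}\,C$ is false if $C\in[\mathcal L]$, true if $C\notin[\mathcal H]$, and undefined otherwise.

For a disjunctive program, the two reducts are the usual reducts by $L=\bigcup\mathcal L$ and $H=\bigcup\mathcal H$. These unions record which negations are blocked. They need not themselves be models.

**Definition 2.2 (Alternating Semantics).** For a query $F$, we write $P\models_{alt}F$ if $F$ is true in $M\cup N_{\mathcal O}$ whenever $\mathcal O$ is a component of an alternating model of $P$ and $M$ is a model of $P^{\mathcal O}$.

As in the static semantics, $M$ ranges over all models, so that $\lnot$ keeps its classical meaning.

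**Example 2.3.** The following program is the standard example without a partial stable model [Przymusinski 1991]. The letters stand for *work*, *sleep* and *tired*.
$$w\lor s\lor t.\qquad w\leftarrow\mathit{not}\,t.\qquad s\leftarrow\mathit{not}\,w.\qquad t\leftarrow\mathit{not}\,s.$$
Let $\mathcal L=\mathcal H=\{\{w\},\{s\},\{t\}\}$. Both reducts consist of the disjunction alone, so this is an alternating model.

### 2.4 Basic Properties

**Theorem 2.4 (Relation to Other Semantics).** *Let $P$ be a program.*

1. *If $P$ is normal, its alternating models are the pairs $(\{L\},\{H\})$ for which $(L,H)$ is a partial stable model. Moreover, $P\models_{alt}p$ iff $p$ is true in the well-founded model, and $P\models_{alt}\mathit{not}\,p$ iff $p$ is false in it.*
2. *If $P$ is positive, then $P\models_{alt}\mathit{not}\,C$ iff $C$ is false in all minimal models of $P$.*
3. *If $P$ is disjunctive, then $(\{M\},\{M\})$ is an alternating model iff $M$ is a stable model. Hence $P\models_{alt}F$ implies that $F$ holds in all stable models.*
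4. *Every query $F\in\overline P$ satisfies $P\models_{alt}F$.*

**Theorem 2.5 (Invariance).** *Two programs $P$ and $P'$ have the same alternating models in each of the following cases.*

1. *$Cn_{not}(P)=Cn_{not}(P')$.*
2. *$MM(P^U)=MM(P'^U)$ for all $U$.*
3. *$P'$ results from $P$ by deleting $\mathit{not}\,p$ from a rule body, where $p$ occurs in no head.*

*Proofs.* See Appendix B.

Case 1 covers the elimination of tautologies and non-minimal rules, and also negative reduction [BDP, Section 5.4]. Case 2 covers unfolding [Brass and Dix 1997] and the passage to conditional facts [BDP, Theorem 5.3]. Case 3 is positive reduction.

In cases 1 and 3 the proof shows that all queries keep their answers. Case 2 may change the non-minimal models of a reduct. It preserves the answers to queries in which objective atoms occur only positively outside $\mathit{not}$, because such a query holds in all models of a reduct iff it holds in the minimal ones.

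## 3. Existence of Alternating Models

**Theorem 3.1 (Existence).** *Every finite affirmative super program has an alternating model. If there are $n$ critical conjunctions, it has one whose components have at most $n+1$ members each.*

*Proof.* See Appendix A.

The difficulty is that minimal models behave monotonically in only one direction. If rules are removed from a positive program, each old minimal model contains a new one. If rules are added, an old minimal model need not be contained in a new one. An alternating iteration needs both directions.

The proof uses only the first. We assign an integer level to each critical conjunction. The level sets determine a chain of reducts, along which we can choose a chain of minimal models. This chain determines new levels. The resulting map is not monotone, but it has a continuous interpolation that combines neighbouring values by taking unions. Cutting a Brouwer fixed point at two symmetric levels gives $\mathcal L$ and $\mathcal H$.

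The argument also gives a fixed point theorem that does not mention programs.

**Theorem 3.2 (Non-deterministic Antimonotone Operators).** *Let $\Phi$ assign to each element of a finite lattice a non-empty subset of the lattice. Suppose that whenever $a\le a'$ and $m\in\Phi(a)$, there is $m'\in\Phi(a')$ with $m'\le m$. Then there are $l\le h$ such that $l$ is the join of a non-empty subset of $\Phi(h)$, and $h$ is the join of a non-empty subset of $\Phi(l)$.*

A relative version of the argument shows that alternating models can be built module by module. For $S\subseteq At$, write $\mathcal O|S=\{M\cap S:M\in\mathcal O\}$.

**Theorem 3.3 (Splitting).** *Let $P=Q\cup R$ be a program and $S\subseteq At$. Suppose that all atoms of $Q$ are in $S$ and that no head atom of $R$ is in $S$. Then the alternating models of $Q$ are exactly the pairs $(\mathcal L|S,\mathcal H|S)$, where $(\mathcal L,\mathcal H)$ is an alternating model of $P$.*

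*Proofs.* See Appendix A.

**Corollary 3.4 (Consistency and Relevance).** *No program satisfies $P\models_{alt}\mathit{false}$. In the situation of Theorem 3.3, a query $F$ over $S$ satisfies $P\models_{alt}F$ iff $Q\models_{alt}F$.*

*Proof.* The first claim follows from Theorem 3.1. For the second, note that a model of $P^{\mathcal O}$ restricts to a model of $Q^{\mathcal O|S}$. Conversely, a model $E\subseteq S$ of $Q^{\mathcal O|S}$ extends to the model $E\cup(At\setminus S)$ of $P^{\mathcal O}$. Now apply Theorem 3.3. ∎

**Example 3.5 (Strictly Stronger than the Static Semantics).** Let $P$ be
$$w\leftarrow\mathit{not}\,t.\quad s\leftarrow\mathit{not}\,w.\quad t\leftarrow\mathit{not}\,s.\quad z\lor y\leftarrow\mathit{not}\,w.\quad y\leftarrow\mathit{not}\,s.$$
The first three rules have only the alternating model $(\{\emptyset\},\{\{w,s,t\}\})$. By Theorem 3.3, for every alternating model of $P$, the reduct $P^{\mathcal L}$ contains both $z\lor y$ and $y$. So $z$ is in no member of $\mathcal H$, and $P\models_{alt}\mathit{not}\,z$.

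On the other hand, in the cyclic list
$$\{s,z\},\ \{w,s,z\},\ \{w\},\ \{w,t,y\},\ \{t,y\},\ \{s,t,y\}$$
each set is a minimal model of the reduct by its predecessor. Letting each set see its predecessor gives a static structure for $P$. Hence $\mathit{not}\,z\notin\overline P$.

The next two examples show that several natural strengthenings of Theorem 3.1 are false.

**Example 3.6 (Large Components).** Let $n\ge2$, take indices modulo $n$, and consider
$$a_0\lor\dots\lor a_{n-1}.\qquad a_{i+2}\leftarrow a_{i+1}\land\mathit{not}\,a_i\quad(0\le i<n).$$
For a non-empty set $U$ of atoms, the minimal models of the reduct are the singletons $\{a_{i+1}\}$ with $a_i\in U$. An alternating model therefore has $\emptyset\ne L\subseteq H\subseteq\{a_{i+1}:a_i\in L\}$. This forces $L=H=\{a_0,\dots,a_{n-1}\}$, so both components have $n$ members. The bound in Theorem 3.1 is thus within one of the optimum.

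**Example 3.7 (The Components Must Be Selected).** Consider
$$\begin{array}{llll}
a\lor b. & a\leftarrow\mathit{not}\,u. & b\leftarrow\mathit{not}\,v. & \\
u\lor v. & v\leftarrow\mathit{not}\,a. & u\leftarrow\mathit{not}\,c. & c\leftarrow\mathit{not}\,a.
\end{array}$$
If $a\in L$, we get in turn $c\notin H$, $u\in L$, $v\notin H$ and $a\notin H$. If $a\notin H$, we get $v,c\in L$, $u\notin H$ and $a\in L$. Both are impossible, so $a\in H\setminus L$.

It follows that $P^L$ contains the facts $c,u,v$, and that $P^H$ consists of the two disjunctions. Hence $b\in L\subseteq H$. Since both $a$ and $b$ are in $H$, either both or neither are facts of $P^L$. As $L$ meets $\{u,v\}$, neither is, and so $u,v\in L$. The only alternating model is
$$\mathcal L=\{\{b,u\},\{b,v\}\},\qquad \mathcal H=\{\{a,c,u,v\},\{b,c,u,v\}\}.$$
Thus we cannot require the components to contain all minimal models of the reducts. Nor can we require every member of $\mathcal H$ to contain a member of $\mathcal L$.

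Finiteness is also necessary; see Example 5.4.

## 4. Axiomatic Characterization

Write $\mathcal BF$ for $\mathit{not}\,\lnot F$. It says that $F$ holds in all visible worlds. Let $Ax$ consist of the following formulae, for all conjunctions $C$ and $D$ of objective atoms.

- **Uniformity:** $\mathcal B\,\mathit{not}\,C\lor\mathcal B\lnot\mathit{not}\,C$.
- **Alternation:** $(\mathit{not}\,C\to\mathcal B\mathcal B\,\mathit{not}\,C)\land(\lnot\mathit{not}\,C\to\mathcal B\mathcal B\lnot\mathit{not}\,C)$.
- **Comparability:** $(\mathit{not}\,C\to\mathcal B\,\mathit{not}\,C)\lor(\mathcal B\,\mathit{not}\,D\to\mathit{not}\,D)$.

**Theorem 4.1 (Axiomatic Characterization).** *For every program $P$ and query $F$,*
$$P\models_{alt}F\iff F\in\overline{P\cup Ax}.$$

*Proof.* See Appendix B.

The alternating semantics therefore belongs to the same non-monotonic formalism as the static semantics. Theorem 3.1 says that adding $Ax$ to a program never makes its static completion inconsistent.

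Theorem 3.1 also shows that every program has a static structure with at most two valuations of the default atoms. The next theorem gives the exact bound for general affirmative knowledge bases.

**Theorem 4.2 (Arbitrary Knowledge Bases).**

1. *Let $T$ be a finite affirmative knowledge base with $n$ subformulae of the form $\mathit{not}\,F$. Then $T$ has a static structure with at most $n+1$ worlds.*
2. *For $n\ge1$, every static structure for*
$$T_n=\{p_1\leftarrow\mathit{not}\,p_n\}\cup\{p_i\leftarrow\mathit{not}(p_n\lor\lnot p_{i-1}):2\le i\le n\}$$
*contains at least $n+1$ different valuations of the $n$ default atoms of $T_n$.*

*Proof.* See Appendix B.

The knowledge bases $T_n$ violate only one restriction on super programs, namely that $\mathit{not}$ be applied to positive formulae. That restriction is therefore essential for the bound of two.

## 5. Computing with Alternating Models

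### 5.1 Translation into Answer Set Programs

Let $Y$ be a finite set of conjunctions that includes the critical ones, and let $k=|Y|+1$. Take copies $p^1,\dots,p^{3k}$ of each atom $p$, and new atoms $low_C$ and $up_C$ for $C\in Y$. Write $C^j$ for the $j$-th copy of $C$. The disjunctive program with constraints $\tau(P,Y)$ consists of:

1. for $j\le k$, the $j$-th copy of $P$ with each $\mathit{not}\,C$ replaced by $\mathit{not}\,up_C$, and the rules $low_C\leftarrow C^j$;
2. for $j>k$, the $j$-th copy of $P$ with each $\mathit{not}\,C$ replaced by $\mathit{not}\,low_C$, and the rules $up_C\leftarrow C^j$;
3. for $j\le k$ and $p\in At$, the constraint $\leftarrow p^j\land\mathit{not}\,p^{j+k}$.

For a set $W$ of these atoms, put $W_j=\{p:p^j\in W\}$.

**Theorem 5.1 (Translation).** *If $W$ is a stable model of $\tau(P,Y)$, then $(\{W_1,\dots,W_k\},\{W_{k+1},\dots,W_{3k}\})$ is an alternating model of $P$. Conversely, for every alternating model $(\mathcal L,\mathcal H)$ of $P$, some pair obtained in this way has the same sets $[\mathcal L]\cap Y$ and $[\mathcal H]\cap Y$.*

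### 5.2 Query Answering

The *positive dependency graph* of a program has an edge from each head atom of a rule to each positive body atom of that rule. A program is *head-cycle-free* if no two distinct head atoms of a rule lie in the same strongly connected component [Ben-Eliyahu and Dechter 1994].

**Theorem 5.2 (Complexity of Queries).** *Given a program $P$ and a query $F$, deciding $P\models_{alt}F$ is $\Pi^p_2$-complete. For head-cycle-free programs it is coNP-complete.*

### 5.3 Finding a Model

PPAD is the class of total search problems for which finding approximate Brouwer fixed points is complete [Papadimitriou 1994].

Our lower bound needs much less than Definition 2.1. For a disjunctive program, call a pair of sets $L\subseteq H$ *adequate* if

- $L$ includes a model of $P^H$, and
- every atom of $H$ belongs to some minimal model of $P^L$.

The two unions of an alternating model form an adequate pair.

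**Theorem 5.3 (PPAD-Completeness).** *For head-cycle-free programs, finding an alternating model within the size bound of Theorem 3.1 is PPAD-complete. Finding an adequate pair is PPAD-hard, even if all rules have one of the forms $p\lor q$, $\;p\leftarrow\mathit{not}\,q$, or $p\leftarrow\mathit{not}\,q\land\mathit{not}\,r$.*

*Proofs.* Theorems 5.1–5.3 are proved in Appendix C.

The reduction is built on the following module $G(u;v,b)$, in which $a$ is a fresh atom:
$$a\leftarrow\mathit{not}\,u.\qquad v\leftarrow\mathit{not}\,a.\qquad b\leftarrow\mathit{not}\,u.\qquad v\lor b.$$
Given an adequate pair, write $p=1$ for $p\in L$ and $p=0$ for $p\notin H$. Suppose that the program has no positive body atoms and that $a,v,b$ occur in no other heads. Lemma C.2 shows, also for infinite programs, that
$$u=1\Rightarrow (v=1,\ b=0),\qquad u=0\Rightarrow (v=0,\ b=1),\qquad v=1\text{ or }b=1. \tag{1}$$

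**Example 5.4 (Infinite Programs).** Take the modules $G(u_i;u_{i+1},b_i)$ and the rules $z\leftarrow\mathit{not}\,b_i$ for all $i\ge0$, together with $u_0\leftarrow\mathit{not}\,z$. Suppose there is an adequate pair.

If some $u_i=1$, then $b_i=0$, so $z=1$ and $u_0=0$. By (1), all $u_j=0$, a contradiction. If no $u_i=1$, then (1) gives $b_i=1$ for all $i$. Hence $z=0$ and $u_0=1$, again a contradiction.

So this countable disjunctive program has no alternating model.

## 6. Related Work

### 6.1 Partial Stable Models

Disjunctive partial stable models [Przymusinski 1991], partial equilibrium models [Cabalar et al. 2007], and the stable fixpoints of non-deterministic approximation fixpoint theory [Heyninck et al. 2022] each consist of one pair of interpretations. All of them can fail to exist. Theorem 3.2 provides an existence theorem for non-deterministic operators on finite lattices, at the price of admitting joins.

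The stable classes of Baral and Subrahmanian [1992] relax fixed points in another direction, by allowing cycles of any length. Semi-equilibrium models [Amendola et al. 2016] exist for all our disjunctive programs. They agree with the stable models whenever there are any, so they do not give the well-founded semantics on normal programs.

The translation in Section 5.1 extends the doubling of atoms used by Janhunen et al. [2006] for partial stable models.

### 6.2 Disjunctive Well-Founded Semantics

Evaluating negation against a set of minimal models is the idea of the static semantics [Przymusinski 1995], and the use of arbitrary non-empty subfamilies comes from [BDP]. In their notation, Theorem 3.1 gives a set $\mathcal N$ of one or two valuations with $\mathcal N\subseteq\Theta_P(\mathcal N)$.

Pairs of families of interpretations, and the Hoare order in (A3), also occur in [Alcântara et al. 2005; Heyninck et al. 2022]. There they describe the least fixed point of a monotone operator.

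D-WFS is the weakest semantics invariant under the five transformations of Brass and Dix [1999]. By Theorem 2.5 and the remarks after it, our semantics contains D-WFS.

It does not contain the semantics WFDS of Wang and Zhou [2005]. Their program $\{b\lor l\leftarrow\mathit{not}\,p,\ \ l\lor p\}$ has the alternating model $(\{\{l\}\},\{\{l\},\{b,p\}\})$, whereas WFDS derives $\mathit{not}\,b$. Like the static semantics, ours can also be weaker than the perfect model semantics. It does not derive $r$ from $\{p\lor q,\ r\leftarrow\mathit{not}\,p,\ r\leftarrow\mathit{not}\,q\}$.

### 6.3 Topological Methods

Madrid and Ojeda-Aciego [2012] use Brouwer's theorem to obtain stable models of fuzzy normal programs. Their programs have real truth values and continuous connectives from the outset.

Lemma A.1 combines two known devices: Freudenthal's triangulation of a grid, and the use of joins in place of convex combinations, as in the fixed point theory of topological semilattices [Horvath and Llinares Ciscar 1996]. Our hardness proof rests on the Pure-Circuit problem of Deligkas et al. [2022].

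## 7. Conclusion

Alternating fixpoints exist for all finite affirmative super programs, provided that each side may combine several minimal models. They give a consistent and modular extension of the partial stable semantics. It contains the static semantics and has the query complexity of minimal model reasoning. For head-cycle-free programs, finding one such fixpoint is PPAD-complete, whereas for normal programs it takes polynomial time.

Two questions remain open. Which classes of infinite programs always have alternating models? Can the semantics be strengthened to contain WFDS while keeping the properties listed in the introduction?

## References

Alcântara, J., Damásio, C. V., and Pereira, L. M. 2005. A well-founded semantics with disjunction. In *Proc. ICLP 2005*.

Amendola, G., Eiter, T., Fink, M., Leone, N., and Moura, J. 2016. Semi-equilibrium models for paracoherent answer set programs. *Artif. Intell. 234*.

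Baral, C. and Subrahmanian, V. S. 1992. Stable and extension class theory for logic programs and default logics. *J. Autom. Reasoning 8*.

Ben-Eliyahu, R. and Dechter, R. 1994. Propositional semantics for disjunctive logic programs. *Ann. Math. Artif. Intell. 12*.

Ben-Eliyahu-Zohary, R. and Palopoli, L. 1997. Reasoning with minimal models: efficient algorithms and applications. *Artif. Intell. 96*.

Brass, S. and Dix, J. 1997. Characterizations of the disjunctive stable semantics by partial evaluation. *J. Logic Program. 32*.

Brass, S. and Dix, J. 1999. Semantics of (disjunctive) logic programs based on partial evaluation. *J. Logic Program. 40*.

[BDP] Brass, S., Dix, J., and Przymusinski, T. C. 2004. Super logic programs. *ACM Trans. Comput. Logic 5*. arXiv:cs/0010032.

Cabalar, P., Odintsov, S., Pearce, D., and Valverde, A. 2007. Partial equilibrium logic. *Ann. Math. Artif. Intell. 50*.

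Deligkas, A., Fearnley, J., Hollender, A., and Melissourgos, T. 2022. Pure-Circuit: strong inapproximability for PPAD. In *Proc. FOCS 2022*. arXiv:2209.15149.

Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: propositional case. *Ann. Math. Artif. Intell. 15*.

Etessami, K. and Yannakakis, M. 2010. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput. 39*.

Heyninck, J., Arieli, O., and Bogaerts, B. 2022. Non-deterministic approximation fixpoint theory and its application in disjunctive logic programming. arXiv:2211.17262.

Horvath, C. D. and Llinares Ciscar, J. V. 1996. Maximal elements and fixed points for binary relations on topological ordered spaces. *J. Math. Econom. 25*.

Janhunen, T., Niemelä, I., Seipel, D., Simons, P., and You, J.-H. 2006. Unfolding partiality and disjunctions in stable model semantics. *ACM Trans. Comput. Logic 7*.

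Knorr, M. and Hitzler, P. 2006. A comparison of disjunctive well-founded semantics. Tech. rep., AIFB, University of Karlsruhe.

Madrid, N. and Ojeda-Aciego, M. 2012. On the existence and unicity of stable models in normal residuated logic programs. *Int. J. Comput. Math. 89*.

Papadimitriou, C. H. 1994. On the complexity of the parity argument and other inefficient proofs of existence. *J. Comput. Syst. Sci. 48*.

Przymusinski, T. C. 1990. The well-founded semantics coincides with the three-valued stable semantics. *Fundam. Inform. 13*.

Przymusinski, T. C. 1991. Stable semantics for disjunctive programs. *New Gener. Comput. 9*.

Przymusinski, T. C. 1995. Static semantics for normal and disjunctive logic programs. *Ann. Math. Artif. Intell. 14*.

Van Gelder, A. 1993. The alternating fixpoint of logic programs with negation. *J. Comput. Syst. Sci. 47*.

Wang, K. and Zhou, L. 2005. Comparisons and computation of well-founded semantics for disjunctive logic programs. *ACM Trans. Comput. Logic 6*. arXiv:cs/0301010.

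## Appendix A. Proofs of the Existence and Splitting Theorems

Let $X$ be a set with $n$ elements. Put $K=4n+2$, and let $\mathbb G=\{0,\dots,K\}^X$ be the integer grid. For $x\in[0,K]^X$ and $t\in\{1,\dots,K\}$, write
$$x[t]=\{C\in X:x_C\ge t\},\qquad t^*=K+1-t .$$

**Lemma A.1 (Two Symmetric Levels).** *For every map $y:\mathbb G\to\mathbb G$ there are an integer $s$ with $1\le s\le K/2$, and sets $\emptyset\ne V'\subseteq V\subseteq\mathbb G$ with $|V|\le n+1$, such that every $v\in V$ satisfies*
$$v[s]=\bigcup_{u\in V}y(u)[s],\qquad v[s^*]=\bigcup_{u\in V'}y(u)[s^*].$$

*Proof.* **Interpolation.** For $x\in[0,K]^X$ and $\theta\in[0,1)$, let $\lfloor x+\theta\rfloor$ be the grid point with coordinates $\lfloor x_C+\theta\rfloor$. Let $\lambda_v(x)$ be the measure of the set of $\theta$ with $\lfloor x+\theta\rfloor=v$. These weights sum to $1$ and have three properties.

- At most $n+1$ of them are positive, because each coordinate changes at most once as $\theta$ increases.
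- If $\lambda_v(x)>0$, then $\|v-x\|_\infty<1$.
- We have $|\lambda_v(x)-\lambda_v(x')|\le\sum_C|x_C-x'_C|$, because $\lfloor x_C+\theta\rfloor$ and $\lfloor x'_C+\theta\rfloor$ differ on a set of measure at most $|x_C-x'_C|$.

Put $w_v(x)=(n+1)K\lambda_v(x)$, and define
$$g(x)_C=\max_{v\in\mathbb G}\ \min\{w_v(x),\,y(v)_C\}.$$
Then $g$ maps $[0,K]^X$ into itself and is Lipschitz with constant $n(n+1)K$ in the maximum norm. For every $t\in\{1,\dots,K\}$,
$$g(x)[t]=\bigcup\{y(u)[t]:w_u(x)\ge t\}. \tag{2}$$
By Brouwer's theorem $g$ has a fixed point. For later use, take any $x$ with $\|g(x)-x\|_\infty\le\frac12$.

**Choice of levels.** Call $t\in\{1,\dots,K\}$ *bad* if $|x_C-t|<1$ for some $C$. At most $2n$ values are bad, and there are $2n+1$ disjoint pairs $\{t,t^*\}$. So we can choose $s\le K/2$ such that neither $s$ nor $s^*$ is bad. For $t\in\{s,s^*\}$, every point $z$ with $\|z-x\|_\infty<1$ then satisfies $z[t]=x[t]$.

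Let
$$V=\{u:w_u(x)\ge s\},\qquad V'=\{u:w_u(x)\ge s^*\}.$$
Since $1\le s<s^*$, we have $V'\subseteq V$, and all points of $V$ have positive weight. Hence $|V|\le n+1$. Some $\lambda_u(x)$ is at least $1/(n+1)$, so $V'\ne\emptyset$.

Finally, for $v\in V$ and $t\in\{s,s^*\}$ we have $v[t]=x[t]=g(x)[t]$. The claim follows from (2). ∎

**Proof of Theorem 3.1.** Let $X$ be the set of critical conjunctions. For $v\in\mathbb G$ we have $v[1]\supseteq\dots\supseteq v[K]$, and hence
$$P^{v[1]}\subseteq\dots\subseteq P^{v[K]}.$$
Since $P$ is affirmative, $At$ is a model of $P^{v[K]}$. Choose a minimal model $M_K(v)$ of this reduct. Once $M_{t+1}(v)$ is chosen, it is also a model of $P^{v[t]}$, so it contains some $M_t(v)\in MM(P^{v[t]})$. We obtain
$$M_1(v)\subseteq\dots\subseteq M_K(v).$$

Let $y(v)_C$ be the number of indices $t$ with $M_t(v)\models C$. As $C$ is a conjunction of atoms, these indices form a final segment of $\{1,\dots,K\}$. Therefore
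$$y(v)[t]=\{C\in X:M_{t^*}(v)\models C\}. \tag{3}$$

Take $s,V,V'$ from Lemma A.1, and put
$$\mathcal L=\{M_s(u):u\in V'\},\qquad \mathcal H=\{M_{s^*}(u):u\in V\}.$$
Both families are non-empty and have at most $n+1$ members. By the lemma and (3), every $v\in V$ satisfies
$$v[s]=[\mathcal H]\cap X,\qquad v[s^*]=[\mathcal L]\cap X.$$
So $M_s(v)$ is a minimal model of $P^{v[s]}=P^{\mathcal H}$, and $M_{s^*}(v)$ is a minimal model of $P^{v[s^*]}=P^{\mathcal L}$. This gives (A1) and (A2). Condition (A3) holds because $V'\subseteq V$ and $M_s(u)\subseteq M_{s^*}(u)$. ∎

**Proof of Theorem 3.2.** Let $X$ be the lattice, and put $e(a)=\{c\in X:a\not\le c\}$. Then $e$ is an order embedding with $e(a\lor b)=e(a)\cup e(b)$. The map $d(U)=\bigvee\{a:e(a)\subseteq U\}$ is monotone and satisfies $d(e(a))=a$.

For $v\in\mathbb G$, the hypothesis lets us choose $m_K(v)\ge\dots\ge m_1(v)$ with $m_t(v)\in\Phi(d(v[t]))$. Let $y(v)_c$ be the number of $t$ with $c\in e(m_t(v))$. Then $y(v)[t]=e(m_{t^*}(v))$.

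Apply Lemma A.1, and put $l=\bigvee_{u\in V'}m_s(u)$ and $h=\bigvee_{u\in V}m_{s^*}(u)$. Then $l\le h$. Every $v\in V$ has $v[s]=e(h)$ and $v[s^*]=e(l)$. Hence $m_s(v)\in\Phi(h)$ and $m_{s^*}(v)\in\Phi(l)$. ∎

**Proof of Theorem 3.3.** Let $Q'$ and $R'$ be reducts of $Q$ and $R$. The bodies of $R'$ are positive and its heads avoid $S$. Therefore:

($*$) If $E'\subseteq E\subseteq S$, $D\subseteq At\setminus S$ and $E\cup D\models R'$, then $E'\cup D\models R'$.

This has the following consequence.

($**$) For $E\subseteq S$ and $D\subseteq At\setminus S$, the set $E\cup D$ is a minimal model of $Q'\cup R'$ iff $E\in MM(Q')$ and $D$ is minimal with $E\cup D\models R'$.

Indeed, a smaller $D$, or by ($*$) a smaller model of $Q'$, would give a smaller model of $Q'\cup R'$. Conversely, if $E$ and $D$ are minimal, a model contained in $E\cup D$ must agree with it first on $S$ and then outside $S$.

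**Restriction.** We have $Q^{\mathcal O}=Q^{\mathcal O|S}$. So by ($**$), every alternating model of $P$ restricts to one of $Q$.

**Extension.** Let $(\mathcal L_0,\mathcal H_0)$ be an alternating model of $Q$. Let $X$ be the set of critical conjunctions of $R$. A *seed* is a triple $\sigma=(A,B,c)$ of one of two kinds:

- $A\in\mathcal L_0$, $B\in\mathcal H_0$, $A\subseteq B$ and $c=K$;
- $A=B\in\mathcal H_0$ and $c=K/2$.

Fix a seed $\sigma$ and $v\in\mathbb G$. Let $E_t=A$ for $t\le K/2$ and $E_t=B$ for $t>K/2$. Choose $D_K\supseteq\dots\supseteq D_1$ such that $D_t$ is a minimal subset of $At\setminus S$ with $E_t\cup D_t\models R^{v[t]}$. The first choice is possible because $R$ is affirmative. The later ones are possible by ($*$) and $R^{v[t]}\subseteq R^{v[t+1]}$.

The sets $M^\sigma_t(v)=E_t\cup D_t$ increase with $t$. Define
$$y(v)_C=\max_{\sigma=(A,B,c)}\ \min\bigl\{c,\ |\{t:M^\sigma_t(v)\models C\}|\bigr\}.$$
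As in (3), $y(v)[t]$ consists of the $C\in X$ that are true in $M^\sigma_{t^*}(v)$ for some seed with $c\ge t$. Apply Lemma A.1, and put
$$\begin{aligned}
\mathcal L&=\{M^\sigma_s(u):u\in V',\ \sigma\text{ a seed of the first kind}\},\\
\mathcal H&=\{M^\sigma_{s^*}(u):u\in V,\ \sigma\text{ any seed}\}.
\end{aligned}$$
Since $s\le K/2<s^*$, every $v\in V$ has $v[s]=[\mathcal H]\cap X$ and $v[s^*]=[\mathcal L]\cap X$. Also $\mathcal H|S=\mathcal H_0$, and $\mathcal L|S=\mathcal L_0$ by (A3) for the given model. Hence
$$P^{\mathcal H}=Q^{\mathcal H_0}\cup R^{v[s]},\qquad P^{\mathcal L}=Q^{\mathcal L_0}\cup R^{v[s^*]}.$$
Now ($**$) gives (A1) and (A2). Condition (A3) follows from $M^\sigma_s(u)\subseteq M^\sigma_{s^*}(u)$. ∎

## Appendix B. Kripke Structures and the Axiomatic Characterization

The following lemma is essentially [BDP, Corollary A.4].

**Lemma B.1.** *If all worlds of a serial structure satisfy $T$, they satisfy $Cn_{not}(T)$. If the structure is static for $T$, they satisfy $\overline T$.*

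*Proof.* The formulae true at all worlds include (CA) and (DA), and are closed under propositional consequence and (IR). This proves the first claim.

For the second, suppose that all worlds satisfy $T^\alpha$. A seen world is a minimal model of $T\subseteq T^\alpha$, and hence of $T^\alpha$. So $T^\alpha\models_{\min}\lnot F$ implies that $\mathit{not}\,F$ holds everywhere. Thus all worlds satisfy $T^{\alpha+1}$, and the claim follows by induction. ∎

Let $\mathcal O_0$ and $\mathcal O_1$ be non-empty families such that the members of $\mathcal O_i$ are models of $P^{\mathcal O_{1-i}}$. We define a structure $\mathcal K(P,\mathcal O_0,\mathcal O_1)$ as follows.

- Its worlds are the pairs $(M,i)$ with $M\models P^{\mathcal O_i}$. The objective part of $(M,i)$ is $M$.
- The world $(M,i)$ sees the worlds $(M',1-i)$ with $M'\in\mathcal O_i$.

This structure is serial. At $(M,i)$, queries are evaluated by $M\cup N_{\mathcal O_i}$, so every world satisfies $P$. If $(\mathcal O_0,\mathcal O_1)$ is an alternating model, the structure is static for $P$.

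**Proof of Theorem 2.4.**

(1) Each reduct has a least model. So Definition 2.1 says that $\mathcal L=\{L\}$ and $\mathcal H=\{H\}$ with $L=\Gamma(H)\subseteq H=\Gamma(L)$. Thus $P\models_{alt}p$ iff $p\in L$ for all such pairs, and $P\models_{alt}\mathit{not}\,p$ iff $p\notin H$ for all of them. The well-founded model is the pair with the least $L$ and the greatest $H$.

(2) All components are subsets of $MM(P)$, and $(MM(P),MM(P))$ is an alternating model.

(3) Both statements say that $M\in MM(P^M)$. Moreover, $M\cup N_{\{M\}}$ interprets $\mathit{not}\,C$ as the falsity of $C$ in $M$.

(4) Apply Lemma B.1 to $\mathcal K(P,\mathcal L,\mathcal H)$ for each alternating model. ∎

**Proof of Theorem 2.5.**

(1) Let $(\mathcal L,\mathcal H)$ be an alternating model of $P$. By Lemma B.1, all worlds of $\mathcal K(P,\mathcal L,\mathcal H)$ satisfy $P'$. So for $\mathcal O\in\{\mathcal L,\mathcal H\}$, every model of $P^{\mathcal O}$ is a model of $P'^{\mathcal O}$. In particular $\mathcal K(P',\mathcal L,\mathcal H)$ is defined, and the same argument gives the reverse inclusion. The reducts therefore have the same models, and $(\mathcal L,\mathcal H)$ is an alternating model of $P'$. The converse is symmetric.

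(2) This is immediate from Definition 2.1.

(3) No minimal model of a reduct of either program contains $p$. Hence $P^{\mathcal O}=P'^{\mathcal O}$ for every component $\mathcal O$ of an alternating model of either program. ∎

**Proof of Theorem 4.1.** Let $T=P\cup Ax$.

($\Leftarrow$) Let $(\mathcal L,\mathcal H)$ be an alternating model, and consider $\mathcal K(P,\mathcal L,\mathcal H)$. The value of $\mathit{not}\,C$ at $(M,i)$ depends only on $i$, and $i$ changes along every edge. This gives Uniformity and Alternation. Since $[\mathcal L]\subseteq[\mathcal H]$, the first disjunct of Comparability holds when $i=1$, and the second when $i=0$. So the structure is static for $T$, and Lemma B.1 applies.

($\Rightarrow$) For propositional models $I$ and $J$ of $\overline T$, say that $I$ *sees* $J$ if $J\models\lnot G$ whenever $I\models\mathit{not}\,G$.

We claim that if $I\not\models\mathit{not}\,E$, then $I$ sees a model of $E$. Otherwise compactness gives formulae $G_1,\dots,G_m$ with $I\models\mathit{not}\,G_j$ and $(E\to G)\in\overline T$. Here $G=G_1\lor\dots\lor G_m$, which is $\mathit{false}$ if $m=0$. By (CA) and (DA), $I\models\mathit{not}\,G$. Applying (IR) to $G\leftrightarrow G\lor E$, and then (DA), gives $I\models\mathit{not}\,E$. This contradiction proves the claim.

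Let $\mathcal O(I)$ be the family of objective parts of the models seen by $I$. It is non-empty, by the claim with $E=\mathit{true}$. The claim also shows that $I$ evaluates the atoms $\mathit{not}\,C$ according to $N_{\mathcal O(I)}$.

Since $P$ and $At$ are finite, some query $\mu$ is true exactly in the minimal models of $P$. In $Ax$, objective atoms occur only inside default atoms, so $T\models_{\min}\mu$. Hence $\mathcal B\mu\in T^1\subseteq\overline T$, and every seen model is a minimal model of $P$.

Now let $I\models\overline T$, and let $J$ be seen by $I$. Put $\mathcal O=\mathcal O(I)$ and $\mathcal O'=\mathcal O(J)$.

- By Uniformity, all models seen by $I$ have the valuation $N_{\mathcal O'}$. So $\mathcal O\subseteq MM(P^{\mathcal O'})$.
- By Alternation, all models seen by $J$ have the valuation $N_{\mathcal O}$. So $\mathcal O'\subseteq MM(P^{\mathcal O})$.
- By Comparability, there cannot be both some $C\in[\mathcal O']\setminus[\mathcal O]$ and some $D\in[\mathcal O]\setminus[\mathcal O']$.

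Thus $(\mathcal O,\mathcal O')$ or $(\mathcal O',\mathcal O)$ is an alternating model. The objective part of $I$ is a model of $P^{\mathcal O}$, so $P\models_{alt}F$ implies $I\models F$. As $I$ was arbitrary, $F\in\overline T$. ∎

**Proof of Theorem 4.2.**

(1) Let the subformulae be $\mathit{not}\,F_1,\dots,\mathit{not}\,F_n$, including nested ones. For $U\subseteq\{1,\dots,n\}$, choose a minimal model $I_U$ of $T$ in which $\mathit{not}\,F_i$ is true iff $i\notin U$. It exists because $T$ is affirmative. Put $f(U)=\{i:I_U\models F_i\}$.

For $x\in[0,1]^n$ and $\theta\in[0,1)$, let $U_\theta=\{i:x_i>\theta\}$. These sets form a chain with at most $n+1$ members. Let $\lambda_U(x)$ be the measure of $\{\theta:U_\theta=U\}$, and put $\rho_U=\lambda_U/\max_{U'}\lambda_{U'}$. Each $\lambda_U$ is continuous, and the denominator is at least $1/(n+1)$. So
$$g(x)_i=\max\bigl(\{0\}\cup\{\rho_U(x):i\in f(U)\}\bigr)$$
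defines a continuous self-map of the cube. At a fixed point $x$ we have, for every $\theta\in[0,1)$,
$$U_\theta=\bigcup\{f(U'):\rho_{U'}(x)>\theta\}. \tag{4}$$

Take as worlds the sets $U$ with $\lambda_U(x)>0$, and give $U$ the objective part of $I_U$. For each world $U$, fix $\theta$ with $U=U_\theta$, and let $U$ see those $U'$ with $\rho_{U'}(x)>\theta$. The structure is serial because some $\rho_{U'}(x)$ equals $1$.

We show by induction on nesting depth that $\mathit{not}\,F_i$ holds at $U$ iff $i\notin U$. By the induction hypothesis, $F_i$ holds at a world $U'$ iff $i\in f(U')$, and then (4) gives the claim. Hence each world $U$ agrees with $I_U$ on all atoms of $T$, and is a minimal model of $T$.

(2) Restrict a static structure to its seen worlds. The result is serial and consists of minimal models. So $p_i$ holds at a world iff all worlds it sees lack $p_n$ and, if $i>1$, contain $p_{i-1}$. By induction on $i$, a world containing $p_i$ with $i>1$ also contains $p_{i-1}$. Every objective part therefore has the form $\{p_1,\dots,p_j\}$, and we call $j$ the *rank* of the world.

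If no world contained $p_n$, then all worlds would contain $p_1$, then $p_2$, and finally $p_n$. So rank $n$ occurs.

A world of rank $j\ge1$ sees only worlds of ranks between $j-1$ and $n-1$. It sees one of rank exactly $j-1$: this is clear for $j=n$, and for $j<n$ it would otherwise contain $p_{j+1}$. Hence all ranks $0,\dots,n$ occur. The default atoms determine the minimal model, so different ranks require different valuations. ∎

## Appendix C. Proofs of the Computational Results

**Proof of Theorem 5.1.** Apart from constraints, the reduct of $\tau(P,Y)$ by $W$ consists of $3k$ positive programs over disjoint atoms and of the rules defining $low_C$ and $up_C$. The latter atoms occur in no positive body. So $W$ is stable iff the following hold:

- the atoms $low_C$ and $up_C$ in $W$ record which $C\in Y$ are true in some $W_j$ with $j\le k$ and with $j>k$, respectively;
- each $W_j$ is a minimal model of the corresponding reduct of $P$;
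- $W_j\subseteq W_{j+k}$ for $j\le k$.

These conditions imply (A1)–(A3).

Conversely, let $(\mathcal L,\mathcal H)$ be an alternating model. Choose $W_1,\dots,W_k\in\mathcal L$ so that each $C\in[\mathcal L]\cap Y$ is true in one of them. For $j\le k$, choose $W_{j+k}\in\mathcal H$ containing $W_j$. Choose $W_{2k+1},\dots,W_{3k}\in\mathcal H$ so that each $C\in[\mathcal H]\cap Y$ is true in one of them. Repetitions are allowed. The two subfamilies make the same conjunctions of $Y$ true as before, so they give the same reducts of $P$. They therefore determine a stable model. ∎

The next lemma is a variant of a result of Ben-Eliyahu-Zohary and Palopoli [1997].

**Lemma C.1.** *Given a model $M$ of a reduct of a head-cycle-free program $P$, one can compute a minimal model contained in $M$ in polynomial time.*

*Proof.* Let $Z$ be a strongly connected component of the positive dependency graph of $P$. Each rule has at most one head atom in $Z$. So the models $M'$ with $M\setminus Z\subseteq M'\subseteq M$ are described by Horn clauses, and the least one can be computed. Replace $M$ by it, and repeat for as long as some $Z$ gives a smaller model.

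Suppose that the final $M$ properly contains a model $M''$. Choose a component $Z$ that meets $M\setminus M''$ and from which no other such component is reachable. Put $M'=M\setminus(Z\setminus M'')$, and consider a rule whose body holds in $M'$.

If the rule has no head atom in $Z$, then its head holds in $M'$, because it holds in $M$. Otherwise its body atoms lie in components reachable from $Z$, where $M'$ and $M''$ agree. Its head then holds in $M''\subseteq M'$. So $M'$ is a model, and the procedure would not have stopped. ∎

**Proof of Theorem 5.2.** Let $Y$ consist of the conjunctions negated in $P$ or in $F$. By Theorem 5.1, to refute $F$ it suffices to guess the $3k$ members of an alternating model, a component $\mathcal O$, and a model $M$ of $P^{\mathcal O}$ with $M\cup N_{\mathcal O}\not\models F$. All checks take polynomial time except those for minimality, which need an NP oracle. For head-cycle-free programs, Lemma C.1 makes the oracle unnecessary.

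Deciding whether an atom is false in all minimal models of a positive disjunctive program without constraints is $\Pi^p_2$-hard [Eiter and Gottlob 1995]. Together with Theorem 2.4(2), this gives the first lower bound. For the second, an objective query follows from the empty program iff it is a tautology. ∎

**Lemma C.2.** *Let $P$ be a possibly infinite disjunctive program without positive body atoms, and let $(L,H)$ be adequate.*

1. *If a rule has the single head atom $p$ and all its negated atoms have value $0$, then $p=1$.*
2. *If every rule with $p$ in its head has a negated atom of value $1$, then $p=0$.*
3. *If $P$ contains $G(u;v,b)$, and $a,v,b$ occur in no other heads, then the statements in (1) of Section 5.3 hold.*

*Proof.* In the first case $p$ is a fact of $P^H$. In the second, $p$ occurs in no head of $P^L$.

For the third claim, suppose that $u=1$. Then $a=0$, so $v=1$ and $v$ is a fact of $P^L$. The atom $b$ occurs in $P^L$ only in $v\lor b$, so it is in no minimal model. Thus $b=0$.

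Suppose that $u=0$. Then $a=1$ and $b=1$, and $b$ is a fact of $P^L$. The atom $v$ occurs in $P^L$ only in $v\lor b$, so $v=0$.

In every case $L$ includes a model of $v\lor b$, so $v=1$ or $b=1$. ∎

**Proof of Theorem 5.3.**

**Membership.** Consider self-maps of a cube that can be evaluated in polynomial time at rational points and have Lipschitz constants of polynomial bit length. For such maps, finding $x$ with $\|g(x)-x\|_\infty\le\varepsilon$ is in PPAD [Papadimitriou 1994; Etessami and Yannakakis 2010, Proposition 2.2].

Use Lemma C.1 to make the choices in the proof of Theorem 3.1. Then $y$ is computable in polynomial time. The at most $n+1$ positive weights $\lambda_v(x)$ are found by sorting the fractional parts of $x$. So the map $g$ of Lemma A.1 is of the required kind. From any $x$ with $\|g(x)-x\|_\infty\le\frac12$, the two proofs construct $s$, $V$, $V'$ and $(\mathcal L,\mathcal H)$ in polynomial time.

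**Hardness.** An instance of Pure-Circuit consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to the nodes, subject to the following conditions.

- *NOR gate with inputs $u,v$ and output $w$.* If both inputs are $0$, then $w=1$. If some input is $1$, then $w=0$.
- *PURIFY gate with input $u$ and outputs $v,w$.* At least one output is in $\{0,1\}$. If $u\in\{0,1\}$, both outputs equal $u$.

Finding a solution is PPAD-complete [Deligkas et al. 2022, Theorem 2.1].

Translate a NOR gate into $w\leftarrow\mathit{not}\,u\land\mathit{not}\,v$. Translate a PURIFY gate into $G(u;v,b)$ and $w\leftarrow\mathit{not}\,b$, with fresh atoms $a$ and $b$. The resulting program has no positive body atoms, so it is head-cycle-free.

Given an adequate pair, assign $1$ to the nodes in $L$, $0$ to those outside $H$, and $\bot$ to the others. The NOR conditions follow from the first two parts of Lemma C.2.

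For a PURIFY gate, the same two parts show that $b=0$ implies $w=1$, and that $b=1$ implies $w=0$. By the third part, $u=1$ gives $v=w=1$, and $u=0$ gives $v=w=0$. Moreover, $v=1$ or $w=0$ always holds. So the assignment solves the instance. ∎
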